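# A short proof of the Elie-Touzi theorem on consumption under drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elie and Touzi solved in closed form the infinite horizon consumption-investment problem in the Black and Scholes model, when discounted wealth must stay above a fraction $\alpha$ of its running maximum. We give a short proof of their theorem, based on a linear budget inequality which an explicit strategy saturates. As in their work, the utility is finite at zero, satisfies the Inada conditions and has a differentiable conjugate, and $\alpha(1+2\beta/\lambda^2)<1$, where $\beta$ is the discount rate and $\lambda\neq0$ the risk premium. We drop their assumption related to risk aversion. We replace their bound on the asymptotic elasticity by a weaker integrability condition, which in this setting is necessary for the value function to be finite.

**Key words:** drawdown constraint, consumption, duality, Azéma-Yor martingale.

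**AMS 2020 subject classifications:** 91G10, 93E20, 60G44.

## 1 Introduction

The consumption-investment problem of Merton [19] can be solved without dynamic programming. Cox and Huang [9] and Karatzas, Lehoczky and Shreve [18] bound the price of every admissible consumption plan by the initial capital, and then maximize the utility pointwise. He and Pagès [17] and El Karoui and Jeanblanc [11] adapted this method to borrowing constraints by multiplying the state price density by a monotone process.

The drawdown constraint requires wealth to stay above a fraction $\alpha$ of its running maximum. Grossman and Zhou [15] and Cvitanić and Karatzas [10] studied it for a long term growth criterion without consumption. Carraro, El Karoui and Obłój [6] simplified the construction of constrained wealth processes by means of Azéma-Yor transforms. Cherny and Obłój [8] used these transforms to reduce the growth problem to an unconstrained one, and left open whether their method extends to consumption. With consumption, Roche [21] treated the power utility, and Elie [12] characterized the finite horizon value as a viscosity solution. A drawdown constraint on the consumption rate, as in Arun [1] and Tanana [22], leads to a different problem.

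For a general class of utilities, the infinite horizon problem was solved by Elie and Touzi [13]. They guess a solution of the dynamic programming equation and verify it. The verification needs global Lipschitz bounds on the feedback controls, an existence theorem for path-dependent equations, a growth estimate obtained by deforming the utility into a power function, and a transversality argument. This is the only proof of their theorem that we know. The thesis of Cherny [7] has a section on consumption under drawdown constraint, which we have not been able to consult.

We prove the theorem without any of these four steps. We pair the wealth with an Azéma-Yor martingale which obeys the complementary drawdown constraint, with level $1-\alpha$. This identifies the optimal marginal utility as a geometric Brownian motion divided by a power of its running minimum. The proof then consists of three computations:

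- Itô's formula for the candidate wealth;
- an integration by parts for the budget inequality;
- the evaluation of the utility and of the price of the candidate consumption.

We keep the model of [13] and its restriction $\alpha(1+2\beta/\lambda^2)<1$. The utility is finite at zero, satisfies the Inada conditions and has a differentiable conjugate. The two further hypotheses of [13] on the utility are replaced by one weaker integrability condition, Assumption 3.2. We also correct a misprint in the formula for the dual function.

The formulas for the value function and the feedback controls are those of [13], but no result of that paper is used. The closest argument that we know is that of Ha and Jeon [16], for a different problem with adjustable labor income. They verify optimality through a nonnegative budget process built from two shadow prices, and in their Remark 2.10 they identify the marginal value as a continuous supergradient. Section 5 follows the same pattern. The martingale we use is due to Azéma and Yor [2]. Solving an equation perturbed by its own extremum through Skorokhod's lemma is a standard device; see Carmona, Petit and Yor [5]. Laws of running extrema at an exponential time were used in other control problems by Bank and Riedel [3] and Ferrari and Salminen [14]. What we have not seen in earlier work is the explicit pair of shadow prices for the drawdown constraint on wealth, and the resulting expression (3.11) of the optimal wealth.

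Section 2 sets up the model. Section 3 constructs the candidate strategy and states the theorem. Section 4 explains informally where the dual process comes from, and Section 5 completes the proof. All comparisons with [13] refer to its preprint version of October 21, 2006.

## 2 Problem formulation

Let $W$ be a Brownian motion with respect to a filtration satisfying the usual conditions. The riskless asset has price one, and the risky asset follows $dS_t=\sigma S_t\,dW^\lambda_t$, where $W^\lambda_t:=W_t+\lambda t$, $\sigma>0$ and $\lambda\neq0$. The state price density is $H_t:=\exp(-\lambda W_t-\lambda^2t/2)$. If $\Gamma$ is continuous with finite variation, the product rule shows that

$$dP=\psi\,dW^\lambda+d\Gamma\quad\Longrightarrow\quad d(HP)=H\,d\Gamma+H(\psi-\lambda P)\,dW. \tag{2.1}$$

For a continuous path $w$, we write $w^*_t:=\max_{r\le t}w_r$. Besides basic stochastic calculus, we use two classical facts.

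**Skorokhod's lemma** ([20], Lemma VI.2.1). *Given $k_0\ge w_0$, the path $k=k_0\vee w^*$ is the only continuous nondecreasing path starting from $k_0$ such that $k\ge w$ and $dk$ is carried by $\{k=w\}$.*

**Brownian motion at an exponential time** ([4], Theorem VI.5 and Corollary VII.2). *Let $\xi_t=\mu t+\nu W_t$ with $\nu\ne0$, and let $T$ be an independent exponential time with rate $\beta>0$. Let $r_-<0<r_+$ be the roots of $\nu^2r^2/2+\mu r=\beta$. Then $-\min_{[0,T]}\xi$ and $\xi_T-\min_{[0,T]}\xi$ are independent and exponential, with rates $-r_-$ and $r_+$ respectively.*

### 2.1 Strategies and the drawdown constraint

Fix $\alpha\in[0,1)$, and set

$$\mathbf D_\alpha:=\{(x,z):z>0,\ \alpha z<x\le z\},\qquad \overline{\mathbf D}_\alpha:=\{(x,z):z>0,\ \alpha z\le x\le z\}.$$

A strategy is a progressively measurable pair $(C,\theta)$ with $C\ge0$ and $\int_0^t(C_r+\theta_r^2)\,dr<\infty$ a.s. for all $t$. Given $(x,z)\in\overline{\mathbf D}_\alpha$, the wealth and its record level are

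$$X_t=x-\int_0^tC_r\,dr+\int_0^t\sigma\theta_r\,dW^\lambda_r,\qquad Z_t=z\vee X^*_t .$$

The strategy is admissible, written $(C,\theta)\in\mathcal A_\alpha(x,z)$, if $X\ge\alpha Z$.

**Remark 2.1** Suppose that $x=\alpha z$ and that $(C,\theta)$ is admissible. By (2.1), $H(X-\alpha z)+\int_0^\cdot HC\,dt$ is a nonnegative local martingale starting from zero, so it vanishes. Hence $X$ is constant and $C=0$ a.e.

### 2.2 The optimization problem

The utility $U:[0,\infty)\to\mathbb R$ is continuous and concave, and its right derivative satisfies $U'(0+)=\infty$ and $U'(\infty)=0$. We suppose that the conjugate

$$V(y):=\sup_{c\ge0}\,(U(c)-cy),\qquad y>0,$$

is differentiable. This holds when $U$ is strictly concave, and it is presupposed by the formulas of [13]. The maximizer is then $I(y):=-V'(y)$. The function $I$ is positive, continuous and nonincreasing, and

$$U(I(y))=V(y)+yI(y),\qquad V(\infty)=U(0),\qquad \int_1^\infty I(s)\,ds<\infty. \tag{2.2}$$

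For a discount rate $\beta>0$, the value function and its dual are

$$u^\alpha(x,z):=\sup_{(C,\theta)\in\mathcal A_\alpha(x,z)}\mathbb E\int_0^\infty e^{-\beta t}U(C_t)\,dt,\qquad v^\alpha(y,z):=\sup_{\alpha z\le x\le z}\big(u^\alpha(x,z)-xy\big).$$

## 3 The main result

### 3.1 Assumptions

Set $\gamma:=2\beta/\lambda^2$ and $\kappa:=\alpha(1+\gamma)$.

**Assumption 3.1** $\ \kappa<1$.

This is equivalent to Assumption 3.1 of [13]. It allows us to define

$$\delta:=\frac{\gamma}{1-\kappa},\qquad\text{which satisfies}\qquad \frac{\gamma}{1+\gamma}=(1-\alpha)\frac{\delta}{1+\delta}. \tag{3.1}$$

**Assumption 3.2** $\ \int_0^1I(s)s^\delta\,ds<\infty$.

**Remark 3.1** Assumption 3.2 follows from the condition $\limsup_{c\to\infty}cU'(c)/U(c)<\delta/(1+\delta)$ imposed in [13]. Indeed, if $U$ is bounded, then $\int_0^1I=V(0+)-V(1)<\infty$. Otherwise, there is $p\in(0,\delta/(1+\delta))$ such that $cU'(c)\le pU(c)$ for large $c$. Then $U(c)=O(c^p)$ and $U'(c)=O(c^{p-1})$. Thus $I(s)=O(s^{-1/(1-p)})$ near zero, and $1/(1-p)<1+\delta$. The third assumption of [13], which involves $V''$, will not be needed.

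The setting of Section 2 and Assumptions 3.1 and 3.2 apply to all the statements below, except where Remark 3.2 says otherwise.

### 3.2 The explicit solution

For $y,\zeta>0$, define the $C^1$ functions

$$A(y,\zeta):=\Big(\frac\zeta y\Big)^{\gamma}\int_0^\zeta I(s)\Big(\frac s\zeta\Big)^{\delta}ds+\int_\zeta^yI(s)\Big(\frac sy\Big)^{\gamma}ds,\qquad B(y):=\int_y^\infty\frac{I(s)}s\,ds .$$

When $\zeta\le y$, we have

$$A(y,\zeta)=\int_0^yI(s)G(s)\,ds,\qquad\text{where}\quad G(s):=\Big(\frac sy\Big)^\gamma\Big(1\wedge\frac s\zeta\Big)^{\delta-\gamma},\quad 0<s\le y. \tag{3.2}$$

Since $G(s)\le(1\wedge s/\zeta)^\delta$ and $I(s)(1\wedge s)^\delta$ is integrable on $(0,\infty)$, dominated convergence gives

$$A(y,\zeta),\ A(y,y),\ B(y)\longrightarrow0\quad\text{as }y\to\infty. \tag{3.3}$$

Next, set

$$g(\zeta):=\frac{\delta}{\beta(1+\delta)}\Big(\frac{A(\zeta,\zeta)}{\zeta}+B(\zeta)\Big),\qquad\text{so that}\quad g'(\zeta)=-\frac{\delta A(\zeta,\zeta)}{\beta\zeta^2}<0. \tag{3.4}$$

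As $B(0+)=\infty$ and $g(\infty)=0$, the function $g$ is a $C^1$ diffeomorphism of $(0,\infty)$. Let $\varphi:=g^{-1}$ and

$$h(y,z):=\alpha z+\frac{\gamma}{\beta(1+\gamma)}\Big(\frac{A(y,\varphi(z))}{y}+B(y)\Big),\qquad \Theta(y,z):=-yh_y(y,z). \tag{3.5}$$

The functions $g$, $\varphi$ and $h$ are those of [13, (3.17)–(3.20)].

**Lemma 3.1** *The function $h(\cdot,z)$ is a decreasing bijection from $[\varphi(z),\infty)$ onto $(\alpha z,z]$. Its inverse $f(\cdot,z)$ is such that $f$ and $f_x$ extend to $C^1$ functions on a neighborhood of $\mathbf D_\alpha$. Moreover,*

$$\Theta=\frac{\gamma A(y,\varphi(z))}{\beta y}>0,\qquad y\Theta_y=\frac{2}{\lambda^2}I(y)-(1+\gamma)\Theta\qquad\text{for }y\ge\varphi(z), \tag{3.6}$$

$$h_y\,\varphi'(z)=1-\kappa,\qquad h_z=\kappa\qquad\text{at }y=\varphi(z). \tag{3.7}$$

**Proof.** The two equalities in (3.6) hold for all $y>0$, because $A_y=I(y)-\gamma A/y$ and $B'=-I(y)/y$. Positivity for $y\ge\varphi(z)$ follows from (3.2). By (3.1) we have $h(\varphi(z),z)=z$, and by (3.3) we have $h(\infty,z)=\alpha z$. This proves the first claim.

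Since $y^\gamma A$ increases with $y$, the open set $\{h_y<0\}$ is an interval in $y$ for each fixed $z$. Hence $(y,z)\mapsto(h(y,z),z)$ is a $C^1$ diffeomorphism from this set onto a neighborhood of $\mathbf D_\alpha$. So $f$ is $C^1$ there, and so is $f_x=1/h_y(f,z)$.

Finally, (3.4) and (3.6) give $h_y\varphi'=\gamma/\delta=1-\kappa$ at $y=\varphi(z)$. Differentiating $h(\varphi(z),z)=z$ then gives $h_z=\kappa$. □

The feedback controls of [13] are, on $\mathbf D_\alpha$,

$$\hat C:=I(f),\qquad \hat\theta:=\frac\lambda\sigma\Big((1+\gamma)(x-\alpha z)-\frac\gamma\beta B(f)\Big)=\frac\lambda\sigma\,\Theta(f,z),$$

and $\hat C=\hat\theta=0$ when $x=\alpha z$. The corresponding wealth equation is

$$d\hat X_t=-\hat C(\hat X_t,\hat Z_t)\,dt+\sigma\hat\theta(\hat X_t,\hat Z_t)\,dW^\lambda_t,\qquad \hat X_0=x,\qquad\hat Z=z\vee\hat X^*. \tag{3.8}$$

We solve it by means of the following processes, defined for $0<\zeta\le y$:

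$$\Lambda_t:=ye^{\beta t}H_t,\qquad m_t:=1\wedge\min_{r\le t}\frac{\Lambda_r}{\zeta},\qquad Y_t:=\Lambda_t\,m_t^{-\kappa}. \tag{3.9}$$

We call $Y$ the dual process with parameters $(y,\zeta)$. Note that

$$d\log\Lambda=\tfrac12(1+\gamma)\lambda^2\,dt-\lambda\,dW^\lambda. \tag{3.10}$$

**Lemma 3.2** *For each $(x,z)\in\overline{\mathbf D}_\alpha$, equation (3.8) has a unique solution with values in $\overline{\mathbf D}_\alpha$. It is constant if $x=\alpha z$. Otherwise, with $y=f(x,z)$ and $\zeta=\varphi(z)$, it is the strong solution*

$$\hat Z=g(\zeta m^{1-\kappa}),\qquad\hat X=h(Y,\hat Z), \tag{3.11}$$

*and $\hat C(\hat X,\hat Z)=I(Y)$. In both cases, $(C^*,\theta^*):=(\hat C,\hat\theta)(\hat X,\hat Z)$ belongs to $\mathcal A_\alpha(x,z)$.*

**Proof.** Remark 2.1 settles the case $x=\alpha z$, so let $x>\alpha z$.

**1.** Let $\tilde Y$ be a continuous semimartingale, and let $\tilde Z$ be a positive, continuous, adapted and nondecreasing process, such that

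$$\tilde Y\ge\varphi(\tilde Z)\quad\text{and}\quad d\tilde Z\text{ is carried by }\{\tilde Y=\varphi(\tilde Z)\}. \tag{3.12}$$

Put $\tilde X:=h(\tilde Y,\tilde Z)$ and $\xi:=\log\tilde Y+\frac\kappa{1-\kappa}\log\varphi(\tilde Z)$. Apply Itô's formula to $h$ as a function of $(\log y,z)$, and express $d\log\tilde Y$ through $d\xi$ and $d\tilde Z$. On the support of $d\tilde Z$, the coefficient of $d\tilde Z$ is $h_z-\frac{\kappa}{1-\kappa}h_y\varphi'$, which is zero by (3.7). Using (3.6), we are left with

$$d\tilde X=-\Theta\,\Big(d\xi-\frac{1+\gamma}2\,d\langle\xi\rangle\Big)-\frac{I(\tilde Y)}{\lambda^2}\,d\langle\xi\rangle ,$$

where $\Theta=\Theta(\tilde Y,\tilde Z)$. It follows that

$$d\tilde X=-I(\tilde Y)\,dt+\lambda\Theta\,dW^\lambda\quad\Longleftrightarrow\quad d\xi=d\log\Lambda. \tag{3.13}$$

Indeed, since $\Theta>0$, each side forces $d\langle\xi\rangle=\lambda^2dt$, and the two sides are then equivalent by (3.10). The same computation applies up to a stopping time.

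**2.** Define $(\hat X,\hat Z)$ by (3.11). Since $Y/\varphi(\hat Z)=\Lambda/(\zeta m)$, the pair $(Y,\hat Z)$ satisfies (3.12), and the associated $\xi$ equals $\log\Lambda$ plus a constant. So $\hat X$ has the dynamics required in (3.8). By Lemma 3.1, $\alpha\hat Z<\hat X\le\hat Z$, and $\hat Z$ grows only when $\hat X=\hat Z$. Skorokhod's lemma gives $\hat Z=z\vee\hat X^*$. The processes $C^*=I(Y)$ and $\theta^*$ are continuous, so the strategy is admissible.

**3.** Let $(\tilde X,\tilde Z)$ be any solution, and let $\tau$ be the first time at which $\tilde X=\alpha\tilde Z$. On $[0,\tau)$, the process $\tilde Y:=f(\tilde X,\tilde Z)$ is a semimartingale by Lemma 3.1, and it satisfies (3.12). By (3.13),

$$\tilde Y=\Lambda\tilde m^{-\kappa},\qquad\text{where}\quad\tilde m:=\big(\varphi(\tilde Z)/\zeta\big)^{1/(1-\kappa)}.$$

The process $\tilde m$ is nonincreasing and starts from $1$. Condition (3.12) says that $\tilde m\le\Lambda/\zeta$, with equality on the support of $d\tilde m$. Skorokhod's lemma, applied to $-\tilde m$, gives $\tilde m=m$. So $(\tilde X,\tilde Z)=(\hat X,\hat Z)$ on $[0,\tau)$. As $\hat X>\alpha\hat Z$ at all times, continuity forces $\tau=\infty$. □

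The following statement is Theorem 3.1 of [13], under weaker hypotheses.

**Theorem 3.1** *In the setting of Section 2, suppose that Assumptions 3.1 and 3.2 are satisfied. Then $(C^*,\theta^*)$ is optimal for every initial condition in $\overline{\mathbf D}_\alpha$. The value function equals $U(0)/\beta$ on $\overline{\mathbf D}_\alpha\setminus\mathbf D_\alpha$, and*

$$u^\alpha(x,z)=f(x,z)\Big(\frac{1+\gamma}\gamma(x-\alpha z)+\frac1\beta\int_{f(x,z)}^\infty\frac{V(s)}{s^2}\,ds\Big),\qquad(x,z)\in\mathbf D_\alpha. \tag{3.14}$$

*It belongs to $C^0(\overline{\mathbf D}_\alpha)\cap C^{2,1}(\mathbf D_\alpha)$, and its dual is*

$$v^\alpha(y,z)=\begin{cases}y\Big(-\alpha z+\dfrac{h(y,z)-\alpha z}{\gamma}+\dfrac1\beta\displaystyle\int_y^\infty\frac{V(s)}{s^2}\,ds\Big),&y\ge\varphi(z),\\[2mm] v^\alpha(\varphi(z),z)+z(\varphi(z)-y),&y\le\varphi(z).\end{cases} \tag{3.15}$$

The preprint version of [13] has $h/\gamma$ in place of $(h-\alpha z)/\gamma$ in (3.15). For $\alpha>0$, that expression is incompatible with (3.14), which is the value formula of [13]; see Step 4 in Section 5.2.

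**Remark 3.2** If Assumption 3.1 holds but Assumption 3.2 fails, then $u^\alpha=\infty$ on $\mathbf D_\alpha$. To see this, apply the theorem to $U_n(c):=U(c\wedge n)\le U(c)$, for which $I_n=I\wedge n$. By monotone convergence $g_n\uparrow\infty$ pointwise, so $\varphi_n(z)\to\infty$. Since $f_n\ge\varphi_n$ and $V_n\ge U(0)$, formula (3.14) gives $u^\alpha(x,z)\ge U(0)/\beta+\varphi_n(z)(x-\alpha z)\to\infty$.

## 4 Guessing the dual process

This section is only motivation, and the proof does not rely on it.

*Step 1: The complementary constraint.* Without the constraint, the optimal marginal utility is $\Lambda$. With it, we try $\Lambda K$, where $K$ increases only when $X=Z$. Then $d(KX)=K\,dX+Z\,dK$. The last term can be cancelled by adding $Z(L-K)$ to $KX$, where $L$ is a risk-neutral martingale with record level $K$. The sum should measure the price of future consumption, so it should vanish when $X=\alpha Z$. This means that $L=(1-\alpha)K$ there, and suggests that $L$ obeys a drawdown constraint with level $1-\alpha$.

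*Step 2: The choice of the martingale.* Such an $L$ is obtained as an Azéma-Yor transform of a positive risk-neutral martingale $M$, with $K=(1\vee M^*)^\alpha$. By (3.10), the only nonconstant power of $\Lambda$ which is a risk-neutral martingale is $\Lambda^{-(1+\gamma)}$. Taking $M=(\zeta/\Lambda)^{1+\gamma}$ gives $K=m^{-\kappa}$, as in (3.9).

## 5 The duality argument

### 5.1 A budget inequality

For $0<\zeta\le y$, introduce the linear form

$$\ell_{y,\zeta}(x,z):=y(x-\alpha z)+\alpha z\,\zeta\,(\zeta/y)^{\gamma}.$$

**Theorem 5.1** *Let $0<\zeta\le y$, and let $Y$ be the dual process with parameters $(y,\zeta)$. For all $(x,z)\in\overline{\mathbf D}_\alpha$ and $(C,\theta)\in\mathcal A_\alpha(x,z)$,*

$$\mathbb E\int_0^\infty e^{-\beta t}Y_tC_t\,dt\le\ell_{y,\zeta}(x,z).$$

**Proof.** Let $M:=(\zeta/\Lambda)^{1+\gamma}$ and $\bar M:=1\vee M^*=m^{-(1+\gamma)}$. By (3.10), $dM=(1+\gamma)\lambda M\,dW^\lambda$. Set

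$$K:=\bar M^\alpha=m^{-\kappa},\qquad L:=(1-\alpha)\bar M^\alpha+\alpha\bar M^{\alpha-1}M .$$

Then $K$ is nondecreasing and $(1-\alpha)K\le L\le K$. Since $(\bar M-M)\,d\bar M=0$, we have $dL=\alpha\bar M^{\alpha-1}dM$. Now consider

$$P:=KX+Z(L-K)=K(X-\alpha Z)+Z\big(L-(1-\alpha)K\big)\ge0 .$$

As $K$ and $Z$ are continuous and nondecreasing, integration by parts gives

$$dP=K\,dX+Z\,dL-d\Gamma,\qquad\text{where}\quad d\Gamma:=(Z-X)\,dK+(K-L)\,dZ\ge0 .$$

By (2.1), the process $HP+\int_0^\cdot HKC\,dt+\int_0^\cdot H\,d\Gamma$ is a local martingale. Its three terms are nonnegative, so it is a supermartingale and $\mathbb E\int_0^\infty HKC\,dt\le P_0$. Multiply by $y$, and observe that $yH_tK_t=e^{-\beta t}Y_t$ and $yP_0=\ell_{y,\zeta}(x,z)$. □

### 5.2 Proof of Theorem 3.1

Adding a constant $c_0$ to $U$ leaves $I$ unchanged, and adds $c_0/\beta$ to both sides of (3.14) and (3.15). We may therefore suppose that $U(0)=0$, so that $U,V\ge0$. By (2.2), the derivative of $-V(s)/s$ is $U(I(s))/s^2$. Hence, for $n>0$,

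$$V(n)=n\int_n^\infty\frac{U(I(s))}{s^2}\,ds=n\int_n^\infty\frac{V(s)}{s^2}\,ds+nB(n). \tag{5.1}$$

We first compute the utility and the price of the plan $I(Y)$.

**Lemma 5.1** *Let $(x,z)\in\mathbf D_\alpha$, and let $Y$ be the dual process with parameters $y=f(x,z)$ and $\zeta=\varphi(z)$. Then*

$$\mathbb E\int_0^\infty e^{-\beta t}U(I(Y_t))\,dt=\frac{V(y)+A(y,\zeta)}\beta=:\hat u(x,z), \tag{5.2}$$

$$\mathbb E\int_0^\infty e^{-\beta t}Y_tI(Y_t)\,dt=\ell_{y,\zeta}(x,z). \tag{5.3}$$

**Proof.** On an extension of the probability space, let $T$ be an independent exponential time with rate $\beta$, and let $\underline\Lambda:=\min_{[0,T]}\Lambda$. The Brownian motion $\log(\Lambda/y)$ has drift $\beta-\lambda^2/2$ and variance parameter $\lambda^2$, so the roots in Section 2 are $r_-=-\gamma$ and $r_+=1$. Thus $\mathbb P[\underline\Lambda\le s]=(s/y)^\gamma$ for $s\le y$, and $R:=\Lambda_T/\underline\Lambda$ is independent of $\underline\Lambda$, with density $r^{-2}$ on $(1,\infty)$.

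By (3.9), $Y_T=NR$, where $N:=\underline\Lambda$ if $\underline\Lambda\ge\zeta$, and $N:=\zeta(\underline\Lambda/\zeta)^{\gamma/\delta}$ otherwise. The distribution function of $N$ on $(0,y]$ is therefore the function $G$ of (3.2). For every Borel function $F\ge0$, we obtain

$$\beta\,\mathbb E\int_0^\infty e^{-\beta t}F(Y_t)\,dt=\mathbb E\,F(NR)=\mathbb E\Big[N\int_N^\infty\frac{F(s)}{s^2}\,ds\Big]. \tag{5.4}$$

Take $F=U\circ I$. By (5.1), the right-hand side equals

$$\mathbb E\,V(N)=V(y)+\int_0^yI(s)\,\mathbb P[N\le s]\,ds=V(y)+A(y,\zeta),$$

which proves (5.2).

Next take $F(s)=sI(s)$. The right-hand side of (5.4) is $\int_0^\infty\mathbb E[N\mathbf 1_{N\le s}]\,I(s)\,ds/s$. Put $q(s):=sG(s)$. Then $sG'=\frac\delta{1+\delta}q'$ on $(0,\zeta)$, and $sG'=\frac\gamma{1+\gamma}q'$ on $(\zeta,y)$. With (3.1), this gives

$$\mathbb E[N\mathbf 1_{N\le s}]=\frac\gamma{1+\gamma}\,q(s\wedge y)+\frac{\alpha\delta}{1+\delta}\,q(s\wedge\zeta),\qquad s>0.$$

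Integrating against $I(s)\,ds/s$, we find

$$\frac\gamma{1+\gamma}\big(A(y,\zeta)+yB(y)\big)+\frac{\alpha\delta}{1+\delta}\Big(\frac\zeta y\Big)^\gamma\big(A(\zeta,\zeta)+\zeta B(\zeta)\big).$$

By (3.4) and (3.5), this is $\beta\,\ell_{y,\zeta}(h(y,z),g(\zeta))=\beta\,\ell_{y,\zeta}(x,z)$. □

**Proof of Theorem 3.1.** When $x=\alpha z$, the value and the optimality of $(C^*,\theta^*)$ follow from Remark 2.1. Let $(x,z)\in\mathbf D_\alpha$, and take $y$, $\zeta$ and $Y$ as in Lemma 5.1.

**1.** *Optimality.* Let $(x',z')\in\overline{\mathbf D}_\alpha$ and $(C,\theta)\in\mathcal A_\alpha(x',z')$. By the definition of $V$ and (2.2),

$$U(C_t)\le U(I(Y_t))-Y_tI(Y_t)+Y_tC_t .$$

Integrate against $e^{-\beta t}dt\,d\mathbb P$. The three terms on the right have finite integrals by Lemma 5.1 and Theorem 5.1, and these results yield

$$u^\alpha(x',z')\le\hat u(x,z)+\ell_{y,\zeta}(x'-x,\,z'-z). \tag{5.5}$$

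In particular, $u^\alpha(x,z)\le\hat u(x,z)$. By Lemma 3.2 and (5.2), the admissible strategy $(C^*,\theta^*)$ achieves $\hat u(x,z)$. So it is optimal, and $u^\alpha=\hat u$ on $\mathbf D_\alpha$. Formula (3.14) follows because, by (5.1) and (3.5),

$$V(y)+A(y,\zeta)=y\int_y^\infty\frac{V(s)}{s^2}\,ds+\frac{\beta(1+\gamma)}{\gamma}\,y\,(x-\alpha z).$$

**2.** *Smoothness.* For $a=(x,z)\in\mathbf D_\alpha$, write $\ell_a:=\ell_{f(x,z),\varphi(z)}$. This linear form depends continuously on $a$. Applying (5.5) at both $a$ and $a'\in\mathbf D_\alpha$, we get

$$\ell_{a'}(a'-a)\le u^\alpha(a')-u^\alpha(a)\le\ell_a(a'-a).$$

Hence $u^\alpha$ is $C^1$ on $\mathbf D_\alpha$, with differential $\ell_a$ at $a$. In particular $u^\alpha_x=f$, which is $C^1$. So $u^\alpha\in C^{2,1}(\mathbf D_\alpha)$.

**3.** *Continuity at the floor.* Fix $z>0$ and $y\ge\varphi(z)$, and apply (5.5) with $x=h(y,z)$. Since $\ell_{y,\varphi(z)}(\alpha z-x,0)\le0$,

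$$\limsup_{(x',z')\to(\alpha z,z)}u^\alpha(x',z')\le\frac{V(y)+A(y,\varphi(z))}\beta .$$

The right-hand side tends to zero as $y\to\infty$, by (2.2) and (3.3). As $u^\alpha\ge0=u^\alpha(\alpha z,z)$, this proves that $u^\alpha\in C^0(\overline{\mathbf D}_\alpha)$.

**4.** *The dual function.* The function $u^\alpha(\cdot,z)$ is continuous on $[\alpha z,z]$, and its derivative $f(\cdot,z)$ decreases from $\infty$ to $\varphi(z)$. The supremum defining $v^\alpha(y,z)$ is therefore attained at $x=h(y,z)$ if $y\ge\varphi(z)$, and at $x=z$ if $y\le\varphi(z)$. Substituting these values and using (3.14) gives (3.15). □
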